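\documentclass[a4paper,12pt]{amsart}
\usepackage[a4paper,hscale=0.76,vscale=0.78,centering]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W}
\newcommand{\F}{\mathcal F}
\newcommand{\op}{\mathrm{op}}
\newcommand{\QQ}{\mathsf Q}
\newcommand{\KK}{\mathsf K}
\newcommand{\MM}{\mathsf M}
\newcommand{\NN}{\mathsf N}
\newcommand{\DD}{\mathsf D}
\newcommand{\bA}{\mathbb A}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\DeclareMathOperator{\sign}{sign}

\title[Contraction at high diffusivity with rough interactions]{Dimension-free contraction at high diffusivity for Euler schemes and particle systems with rough interactions}
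\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider diffusions with additive noise, and their Euler schemes, whose drift is a contractive Lipschitz field plus a bounded perturbation. We prove that two copies driven by the same noise contract in $L^p$ once the diffusivity exceeds a threshold set by the amplitude of the perturbation, measured in a suitable operator norm. The threshold involves neither the dimension nor the regularity of the perturbation, which in continuous time may be merely measurable. For particle systems, this replaces the weak interaction hypothesis of Liu, Majka and Monmarch\'e by high diffusivity alone. The result covers bounded measurable mean-field kernels, interactions with bounded differences, and networks with a signed, non-symmetric coupling matrix of bounded operator norm. It gives Wasserstein contractions, Poincar\'e inequalities and entropy bounds that are uniform in the number of particles, as well as pathwise propagation of chaos uniformly in time. For linear isotropic confinement, the threshold is optimal up to a constant factor.
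\end{abstract}

\maketitle

\section{Introduction}

Let $(P_t)_{t\ge0}$ be the semigroup of the diffusion
\begin{equation}\label{eq:sde}
dX_t=b(X_t)\,dt+\sqrt{2T}\,dW_t
\end{equation}
on $\R^d$, and let $Q$ be the transition kernel of its Euler scheme
\begin{equation}\label{eq:chain}
X_{k+1}=X_k+\delta b(X_k)+\sqrt{2\delta T}\,Z_{k+1},
\end{equation}
where the $Z_k$ are independent standard Gaussian vectors. We are interested in contractions of the $L^p$-Wasserstein distance,
\begin{equation}\label{eq:goal}
\W_p(\mu Q^k,\nu Q^k)\le Me^{-hk\delta}\,\W_p(\mu,\nu),
\end{equation}
and in their analogues for $P_t$. The case $p=2$ is especially useful, because it yields a Poincar\'e inequality for the invariant measure without any reversibility.

If $b$ is contractive everywhere, \eqref{eq:goal} follows from the synchronous coupling, in which two copies share the same noise. If $b$ is contractive only at large distances, reflection couplings give the case $p=1$ \cite{Eb,EM}, and bounds for $p>1$ which are not contractions \cite{LW,MMS}. Monmarch\'e \cite{Mo23} showed that the synchronous coupling still contracts in $L^p$ when $b$ is contractive outside a ball and $T$ is large. Liu, Majka and Monmarch\'e \cite{LMM} obtained the corresponding $L^2$ result for Euler schemes. See \cite{BH} for modified schemes, and \cite{Mo26} for sharper criteria and degenerate noise. For gradient drifts, Lu \cite{Lu} recently proved $\W_p$-contraction of $P_t$ at every temperature, without using the synchronous coupling. His constants depend on a lower bound for the Hessian and on the distance beyond which the drift is contractive. For $N$ particles in a non-convex potential, this distance grows like $\sqrt N$.

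The papers \cite{Mo23,LMM} also treat systems of $N$ particles, uniformly in $N$. There the noise serves only to drive each particle out of the region where its own confinement is expansive. The interaction is controlled through a Lipschitz-type constant, which has to be smaller than the confinement rate, however large $T$ is. Statistical mechanics suggests a stronger statement: \emph{a bounded interaction of any strength should be overcome by high diffusivity alone, uniformly in $N$.}

We prove this statement. Let $b=F+G$, where $F$ is $L_F$-Lipschitz and contractive with rate $c$. We attach to $G$ an \emph{amplitude} $B$, which involves no regularity of $G$. It is at most $\sup|G|$, but for the usual interactions it is of order $1$ while $\sup|G|$ is of order $\sqrt N$. We show that the synchronous coupling contracts in $L^p$ as soon as
\begin{equation}\label{eq:threshold}
T\ge C_p\,\frac{L_F}{c}\,\frac{B^2}{c},
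\end{equation}
where $C_p$ depends only on $p$. For the diffusion, $G$ need only be measurable. For the Euler scheme, its Lipschitz constant restricts the step size and nothing else.

\begin{example}[Zero-sum games]
The motivating example of \cite{LMM} is the particle approximation of an entropy-regularised zero-sum game \cite{DJMRB}. Given a payoff $\Psi$, two groups of $N$ confined particles feel the forces $-\frac1N\sum_j\nabla_x\Psi(x_i,y_j)$ and $\frac1N\sum_j\nabla_y\Psi(x_j,y_i)$. The result of \cite{LMM} applies when $\nabla^2\Psi$ is small. By Theorem \ref{thm:particles}(ii) below, we may take $B=6\sup|\nabla\Psi|$. Hence every payoff with a bounded gradient is covered at high diffusivity.
\end{example}

\begin{example}[Recurrent networks]
Let $|\varphi|\le1$ and consider
\[
dX^i_t=\Big(-X^i_t+\sum_{j=1}^NJ_{ij}\varphi(X^j_t)\Big)dt+\sqrt{2T}\,dW^i_t .
\]
For independent $J_{ij}\sim\mathcal N(0,g^2/N)$, dynamical mean-field theory predicts that this system is chaotic for steep $\varphi$ \cite{SCS}, and that noise can suppress the chaos \cite{MSS,SGH}. We prove that two trajectories with the same noise converge to each other exponentially fast whenever $T\ge C|J|_\op^2$. This holds for every $N$, every matrix $J$ and every Borel $\varphi$, including $\varphi=\sign$. In the Gaussian case $|J|_\op$ is of order $g$, whereas the matrix $(|J_{ij}|)$ has norm of order $g\sqrt N$, so the signs have to be exploited. Conditions on the operator norm are familiar for reversible spin systems \cite{BB,EKZ}, where the invariant measure is explicit.
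\end{example}

In a fixed dimension, the regularising effect of noise on bounded measurable drifts is classical \cite{Ve,Da,MNP}. The constants there depend on $d$ and on $\sup|G|$, and so they degenerate as $N\to\infty$. The infinite-dimensional uniqueness theorem of \cite{DFPR} also needs a bound on the Euclidean norm of the perturbation. For bounded measurable mean-field kernels, Hao, R\"ockner and Zhang \cite{HRZ} proved pathwise propagation of chaos with the optimal rate on bounded time intervals.

The proofs in \cite{Mo23,LMM,BH} bound $\langle v,\nabla b\,v\rangle$ pointwise and compensate with a weight function. We use instead the cancellations in the matrix sums $\sum_k\nabla G(X_k)$. The main step is a version of Davie's averaging estimate \cite{Da} that is free of the dimension and holds along the interacting chain itself. Girsanov's theorem would cost a factor exponential in $N$ here. We avoid it by combining a commutation formula with quadratic estimates for accretive operators, in the style of McIntosh \cite{Mc}. We then pass from sums to products of matrices by a second-order expansion, an idea taken from rough paths \cite{Ly} and stochastic sewing \cite{Le}.

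The results are stated in Section \ref{sec:main}. Section \ref{sec:euler} derives the main theorem from the averaging estimate, which is established in Section \ref{sec:key}. Section \ref{sec:diffusion} deals with continuous time, Section \ref{sec:particles} with particle systems, and Section \ref{sec:functional} with the Poincar\'e and entropy inequalities.

\section{Main results}\label{sec:main}

We write $|\cdot|$ for the Euclidean norm of a vector and for the Hilbert--Schmidt norm of a matrix or tensor, and $|\cdot|_\op$ for the operator norm of a matrix. The Jacobian matrix of $f$ is $\nabla f$, a row vector when $f$ is scalar. We set $\|Y\|_p=(\E|Y|^p)^{1/p}$, and $\W_p(\mu,\nu)$ is the infimum of $\|X-Y\|_p$ over $X\sim\mu$ and $Y\sim\nu$. Throughout, $p\in[2,\infty)$. Constants denoted by $C$ are universal, those denoted by $C_p$ depend only on $p$, and both may change from line to line.

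\subsection{Contraction for Euler schemes and diffusions}
The drift is $b=F+G$, with the following two components.

\begin{assumption}\label{as:F}
There are $L_F>0$ and $c\in[-L_F,L_F]$ such that, for all $x,y\in\R^d$,
\[
|F(x)-F(y)|\le L_F|x-y|,\qquad \langle F(x)-F(y),x-y\rangle\le-c|x-y|^2 .
\]
\end{assumption}

\begin{assumption}\label{as:G}
The map $G$ is bounded and Borel, and has \emph{amplitude at most $B$} in the following sense. There are a finite set $\mathcal A$, Borel maps $\phi_\alpha:\R^d\to\R^{m_\alpha}$ with $|\phi_\alpha|\le1$, and constant matrices $J_\alpha\in\R^{d\times m_\alpha}$ and $K_\alpha\in\R^{d\times d}$, for $\alpha\in\mathcal A$, such that
\begin{equation}\label{eq:amplitude}
\nabla G=\sum_{\alpha}J_\alpha(\nabla\phi_\alpha)K_\alpha,\qquad
\sum_\alpha J_\alpha J_\alpha^\top\le B^2I,\qquad \sum_\alpha K_\alpha^\top K_\alpha\le I .
\end{equation}
The first identity is understood in the sense of distributions.
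\end{assumption}

This definition is modelled on the Haagerup tensor norm \cite{Pi}. Taking a single index shows that $B=\sup|G|$ is always admissible. Much smaller values are given in Theorem \ref{thm:particles}.

\begin{theorem}\label{thm:euler}
There is a constant $C_*\ge1$, depending only on $p$, with the following property. Let Assumptions \ref{as:F} and \ref{as:G} hold, and let $G$ be $L_G$-Lipschitz. For $\delta,T>0$, set
\begin{equation}\label{eq:h}
\Xi=\frac{B^2}{T}+\delta(L_F+L_G)^2,\qquad h=c-C_*\big(\Xi+\sqrt{L_F\Xi}\big).
\end{equation}
Then the solutions $X^x,X^y$ of \eqref{eq:chain} started at $x,y$ and driven by the same noise satisfy
\[
\|X^x_k-X^y_k\|_p\le2e^{-hk\delta}|x-y|\qquad\text{for all }k\ge0 .
\]
\end{theorem}

The constant $L_G$ disappears as $\delta\to0$, which leads to the next statement. Under Assumptions \ref{as:F} and \ref{as:G}, equation \eqref{eq:sde} has a unique strong solution, by Veretennikov's theorem for bounded Borel drifts \cite{Ve} and localisation.

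\begin{theorem}\label{thm:diffusion}
Let Assumptions \ref{as:F} and \ref{as:G} hold, let $T>0$, and let $h_0$ be the value of $h$ in \eqref{eq:h} for $\Xi=B^2/T$. Let $X$ solve \eqref{eq:sde}, and let $Y$ be an adapted process on the same filtered space with
\[
dY_t=\big(b(Y_t)+e_t\big)dt+\sqrt{2T}\,dW_t ,
\]
where $(e_t)$ is bounded and progressively measurable. Then, for all $t\ge0$,
\begin{equation}\label{eq:stability}
\|X_t-Y_t\|_p\le2e^{-h_0t}\|X_0-Y_0\|_p+2\int_0^te^{-h_0(t-s)}\|e_s\|_p\,ds .
\end{equation}
\end{theorem}

Both theorems hold at every temperature. They give a contraction when $T$ is large.

\begin{corollary}\label{cor:contraction}
Let Assumptions \ref{as:F} and \ref{as:G} hold with $c>0$, and let
\[
T\ge T_0:=32C_*^2\,\frac{L_FB^2}{c^2}.
\]
Then $\W_p(\mu P_t,\nu P_t)\le2e^{-ct/2}\W_p(\mu,\nu)$ for all $\mu,\nu$ and $t\ge0$. If moreover $G$ is $L_G$-Lipschitz and
\[
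\delta\le\delta_0:=\frac{c^2}{32C_*^2L_F(L_F+L_G)^2},
\]
then $\W_p(\mu Q^k,\nu Q^k)\le2e^{-ck\delta/2}\W_p(\mu,\nu)$ for all $k\ge0$. In each case there is a unique invariant probability measure.
\end{corollary}

\subsection{Contraction for interacting particle systems}
We now take the state space to be $\R^{dN}$, with points $\bx=(x_1,\dots,x_N)$, and we write $G=(G_1,\dots,G_N)$. The field $F$ need not act on each particle separately.

\begin{theorem}\label{thm:particles}
Assumption \ref{as:G} holds in each of the following cases, where all functions are Borel.
\begin{enumerate}
\item[(i)] $G_i(\bx)=\sum_jJ_{ij}\varphi_j(x_j)$, with $\varphi_j:\R^d\to\R^m$, $|\varphi_j|\le1$ and $J_{ij}\in\R^{d\times m}$. Then $B=|J|_\op$, where $J$ is the block matrix $(J_{ij})$.
\item[(ii)] There are numbers $D_{ij}>0$ such that $|G_i(\bx)-G_i(\by)|\le D_{ij}$ whenever $\bx$ and $\by$ differ only in the $j$-th particle. Then $B=|D|_\op$.
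\item[(iii)] $G(\bx)=\sum_\alpha\varphi_\alpha(\langle u_\alpha,\bx\rangle)v_\alpha$ is a finite sum, with $\varphi_\alpha:\R\to[-1,1]$ and $|u_\alpha|=1$. Then $B=|U|_\op|V|_\op$, where $U$ and $V$ have columns $u_\alpha$ and $v_\alpha$.
\item[(iv)] $G$ is the sum of two fields of amplitudes at most $B_1$ and $B_2$. Then $B=B_1+B_2$.
\end{enumerate}
Consequently, for any $F$ satisfying Assumption \ref{as:F} on $\R^{dN}$, Theorems \ref{thm:euler} and \ref{thm:diffusion} and Corollary \ref{cor:contraction} hold with this $B$, and with no other dependence on $N$ or $d$.
\end{theorem}

\begin{remark}
The drifts of \cite{LMM} belong to this class. There the confinement $f:\R^d\to\R^d$ is Lipschitz, and $\langle f(x)-f(y),x-y\rangle$ is at most $K|x-y|^2$ if $|x|,|y|<R$, and at most $-c|x-y|^2$ otherwise. Let $\pi_R$ be the projection onto the closed ball of radius $R$. Since $\pi_R$ is monotone, $f-(K+c)\pi_R$ is contractive with rate $c$. The remainder $((K+c)\pi_R(x_i))_{i\le N}$ has amplitude at most $(K+c)R$, by (i). A Lipschitz interaction with one-sided constant below $c$ can be included in $F$, with no growth condition, and any interaction from Theorem \ref{thm:particles} can be added. On the other hand, the diffusivity thresholds of \cite{Mo23,LMM} gain a factor $1/d$ from the boundedness of the expansive region, and ours does not.
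\end{remark}

Consider next the mean-field system and the McKean--Vlasov equations
\begin{align}
dX^i_t&=\Big(f(X^i_t)+\frac1N\sum_{j=1}^NH(X^i_t,X^j_t)\Big)dt+\sqrt{2T}\,dW^i_t,\label{eq:mf}\\
d\bar X^i_t&=\Big(f(\bar X^i_t)+\int H(\bar X^i_t,y)\,\mathrm{Law}(\bar X^i_t)(dy)\Big)dt+\sqrt{2T}\,dW^i_t .\label{eq:mkv}
\end{align}

\begin{corollary}\label{cor:chaos}
Let $f$ satisfy Assumption \ref{as:F} with $c>0$, let $H$ be bounded and Borel, and let $T\ge T_0$ with $p=2$ and $B=4\sup|H|$. Let $(\bar X^i,W^i)$ be independent copies of a solution of \eqref{eq:mkv}, and let $X^i_0=\bar X^i_0$. Then
\[
\sup_{t\ge0}\frac1N\sum_{i=1}^N\E|X^i_t-\bar X^i_t|^2\le\frac{64\sup|H|^2}{c^2N}.
\]
\end{corollary}

When $L_F=c$, the conditions of Corollary \ref{cor:contraction} read $T\ge C_pB^2/c$ and $\delta(c+L_G)^2\le c/C_p$. The next result shows that these have the right order, the second one as far as the synchronous coupling is concerned.

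\begin{proposition}\label{prop:sharp}
Let $d=1$ and $F(\bx)=-c\bx$ with $c>0$.
\begin{enumerate}
\item[(i)] Let $G_i(\bx)=\frac BN\sum_j\sign(x_j)$, which has amplitude at most $B$. If $T<2B^2/(\pi c)$, then for every $t>0$ the $\W_2$-Lipschitz constant of $\mu\mapsto\mu P_t$ has lower limit at least $1$ as $N\to\infty$.
\item[(ii)] Let $N=1$, $T>0$ and $\delta L_G^2>4c$. There are $L_G$-Lipschitz maps $G$ of arbitrarily small amplitude for which $\sup_{x\ne y}\|X^x_k-X^y_k\|_2/|x-y|$ grows exponentially in $k$.
\end{enumerate}
\end{proposition}

We do not know whether the factor $L_F/c$ in \eqref{eq:threshold} is needed, and we have made no attempt to obtain a good numerical value for $C_*$.

\subsection{Local Poincar\'e inequality and entropy}
Let $\mathcal H(\cdot|\cdot)$ denote relative entropy.

\begin{corollary}\label{cor:functional}
In the setting of Corollary \ref{cor:contraction} with $p=2$, let $S$ be either $P_t$ with $t>0$, or $Q^k$ with $k\ge1$, $\delta\le\delta_0$ and $t=k\delta$. For all $x$ and all bounded $f\in\mathcal C^1$ with bounded gradient,
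\begin{equation}\label{eq:poincare}
Sf^2(x)-(Sf(x))^2\le\frac{16T}{c}\,S|\nabla f|^2(x),
\end{equation}
and the invariant measure satisfies the Poincar\'e inequality with the same constant. Moreover, for all $\mu$ and $\nu$,
\begin{equation}\label{eq:entropy}
\mathcal H(\mu S|\nu S)\le\frac{c}{T(e^{ct}-1)}\,\W_2^2(\mu,\nu).
\end{equation}
\end{corollary}

\section{Proof of Theorem \ref{thm:euler}}\label{sec:euler}

Convolving $F$, $G$ and all the $\phi_\alpha$ with the same centred Gaussian density preserves the hypotheses and their constants. As the variance tends to $0$, the smoothed drift converges uniformly, and hence so does $X^x_k$ for each $k$. By Fatou's lemma, we may therefore assume in this section and the next that $\nabla F$, $G$ and the $\phi_\alpha$ are smooth and bounded together with all their derivatives. We set
\[
\Phi(x)=x+\delta b(x),\qquad\sigma=\sqrt{2\delta T},\qquad\gamma=\sqrt{\delta\Xi},\qquad\ell=\delta L_F,\qquad\lambda=\gamma^2+\ell .
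\]
With this notation,
\begin{equation}\label{eq:params}
\delta B/\sigma\le\gamma,\qquad\delta(L_F+L_G)\le\gamma,\qquad-h\delta\ge-c\delta+C_*\gamma\sqrt\lambda .
\end{equation}

Let $(\F_k)$ be the filtration of the chain, and let $\E_x$ be the expectation when $X_0=x$. For a complex $d\times d$ matrix $Y=y(X_1,\dots,X_n)$, put $\theta_kY=y(X_{k+1},\dots,X_{k+n})$ and
\[
[Y]=\sup_{x\in\R^d}\ \sup_{v\in\mathbb C^d,\,|v|=1}\big(\E_x|Yv|^p\big)^{1/p}.
\]
For real $Y$ it suffices to take real $v$, since $p\ge2$. We have $|\E_xY|_\op\le[Y]$. If $Y$ is $\F_k$-measurable, then conditioning on $\F_k$ gives
\begin{equation}\label{eq:submult}
[(\theta_kY')\,Y]\le[Y']\,[Y].
\end{equation}
We will use Burkholder's inequality \cite{Bu}: martingale differences $d_k$ with values in a Hilbert space satisfy
\begin{equation}\label{eq:burk}
\Big\|\sum_kd_k\Big\|_p\le(p-1)\Big\|\Big(\sum_k|d_k|^2\Big)^{1/2}\Big\|_p\le(p-1)\Big(\sum_k\|d_k\|_p^2\Big)^{1/2}.
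\end{equation}

The proof rests on two propositions. The first is the averaging estimate, and is proved in Section \ref{sec:key}.

\begin{proposition}\label{prop:average}
Let $g_k=\delta\nabla G(X_k)$. There is a universal $\varepsilon_0\in(0,1]$ such that, for every $n\ge1$ with $n\lambda\le\varepsilon_0$,
\begin{equation}\label{eq:average}
\Big[\sum_{k=1}^ng_k\Big]\le C_p\gamma\sqrt n,\qquad
\sup_x\Big|\E_x\sum_{1\le k<l\le n}g_lg_k\Big|_\op\le C\gamma^2n .
\end{equation}
\end{proposition}

The second converts bounds of this kind into bounds on products.

\begin{proposition}\label{prop:product}
There is $\varepsilon_1>0$, depending only on $p$, such that the following holds. Let $a_k=a(X_k)$, where $a$ is a bounded Borel map into complex $d\times d$ matrices, and set
\[
A_n=\sum_{k=1}^na_k,\qquad\bA_n=\sum_{1\le k<l\le n}a_la_k,\qquad\Pi_n=(I+a_n)\cdots(I+a_1).
\]
Suppose that $\kappa n_0\le\varepsilon_1$, and that $[A_n]\le\sqrt{\kappa n}$ and $\sup_x|\E_x\bA_n|_\op\le\kappa n$ for all $n\le n_0$. Then $[\Pi_n-I]\le2\sqrt{\kappa n}$ for every power of two $n\le n_0$.
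\end{proposition}

\begin{proof}
Let $m$ be the smallest power of two with $m\ge16(p-1)^2$, and put $\varepsilon_1=(12m)^{-2}$. In this proof $n$ ranges over the powers of two up to $n_0$, including $1$.

We first show by induction that
\begin{equation}\label{eq:area}
[\bA_n]\le2m\kappa n .
\end{equation}
For $n\le m$ this follows from $[a_la_k]\le[A_1]^2\le\kappa$. For $n=mn'$, we have
\[
\bA_n=\sum_{i=0}^{m-1}\theta_{in'}\bA_{n'}+\sum_{0\le i<j<m}(\theta_{jn'}A_{n'})(\theta_{in'}A_{n'}).
\]
In the first sum, subtract from the $i$-th term its conditional expectation given $\F_{in'}$, which has operator norm at most $\kappa n'$, and apply \eqref{eq:burk}. In the second sum, use \eqref{eq:submult}. This gives
\[
[\bA_n]\le2(p-1)\sqrt m\,[\bA_{n'}]+m\kappa n'+\binom m2\kappa n'\le\frac m2[\bA_{n'}]+m\kappa n ,
\]
and \eqref{eq:area} follows.

Next put $Y_n=\Pi_n-I$ and $\rho_n=Y_n-A_n-\bA_n$. We claim that $[\rho_n]\le12m(\kappa n)^{3/2}$. This holds for $n=1$, since $\rho_1=0$. Suppose that it holds for $n$, and put $u=\kappa n$, so that $12m\sqrt u\le1$. By \eqref{eq:area},
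\begin{equation}\label{eq:Yn}
[Y_n-A_n]\le2mu+u\le3mu,\qquad[Y_n]\le\sqrt u+3mu\le2\sqrt u .
\end{equation}
Let a prime denote the shift $\theta_n$. Then $Y_{2n}=Y_n+Y_n'+Y_n'Y_n$ and $\bA_{2n}=\bA_n+\bA_n'+A_n'A_n$, so
\[
\rho_{2n}=\rho_n+\rho_n'+(Y_n'-A_n')Y_n+A_n'(Y_n-A_n).
\]
By \eqref{eq:submult}, $[\rho_{2n}]\le(24+6+3)mu^{3/2}\le12m(2u)^{3/2}$. This proves the claim, and \eqref{eq:Yn} gives the conclusion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:euler}]
By integration along the segment from $y$ to $x$, it is enough to show that
\begin{equation}\label{eq:jacobian}
\|(\nabla_xX^x_k)v\|_p\le2e^{-hk\delta}|v|\qquad\text{for all }x,v\in\R^d\text{ and }k\ge1 .
\end{equation}
Keeping the chain unchanged, we introduce a complex parameter $z$ with $|z|\le\sqrt\lambda/\gamma$, and consider the matrices
\[
a_k=u_k+zg_k,\qquad u_k=\delta\nabla F(X_k).
\]
Write $\Pi_n(z)$ for the corresponding product. Then $\nabla_xX^x_k=\Pi_{k-1}(1)\nabla\Phi(x)$.

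Let $n\lambda\le\varepsilon_0$. The terms of $\bA_n$ that are linear in $z$ are $z\sum_lu_l\sum_{k<l}g_k$ and $z\sum_k(\sum_{l>k}g_l)u_k$. Since $|u_k|_\op\le\ell$, Proposition \ref{prop:average} and \eqref{eq:submult} give
\[
[A_n]\le n\ell+C_p\sqrt{\lambda n},\qquad|\E_x\bA_n|_\op\le(n\ell)^2+C_pn\ell\sqrt{\lambda n}+C\lambda n .
\]
As $n\ell\le n\lambda\le1$, the bounds required in Proposition \ref{prop:product} hold with $\kappa=C_p\lambda\ge\lambda$. Fix $\varepsilon\in(0,\varepsilon_0]$, depending only on $p$, such that $n\lambda\le\varepsilon$ implies $\kappa n\le\min(\varepsilon_1,1/400)$.

If $\lambda>\varepsilon$, then \eqref{eq:params} and $c\delta\le\gamma$ give $|\nabla\Phi|_\op\le e^\gamma\le e^{-h\delta}$, provided that $C_*\ge2/\sqrt\varepsilon$. Thus \eqref{eq:jacobian} holds in this case.

Suppose now that $\lambda\le\varepsilon$, and let $n_0$ be the power of two with $\varepsilon/2<n_0\lambda\le\varepsilon$. By Proposition \ref{prop:product}, for every power of two $n\le n_0$,
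\begin{equation}\label{eq:blocks}
[\Pi_n(z)-I]\le\tfrac1{10}\sqrt{n/n_0}.
\end{equation}
For fixed $x$ and $|v|=1$, the map $z\mapsto(\Pi_{n_0}(z)-\Pi_{n_0}(0))v$ is a polynomial with values in $L^p$. It vanishes at $0$, and has norm at most $1$ on the disc of radius $\sqrt\lambda/\gamma>1$. The Schwarz lemma, applied after composing with linear functionals, yields
\[
[\Pi_{n_0}(1)-\Pi_{n_0}(0)]\le\frac{\gamma}{\sqrt\lambda}\le\frac2\varepsilon\,n_0\gamma\sqrt\lambda .
\]
By Assumption \ref{as:F}, $|I+u_k|_\op^2\le1-2c\delta+\ell^2$. Hence $[\Pi_{n_0}(0)]\le\exp(n_0(-c\delta+\gamma^2))$, and this exponent is at least $-n_0\ell\ge-1$. Therefore, if $C_*$ is large enough,
\[
[\Pi_{n_0}(1)]\le\exp\big(n_0(-c\delta+C_p\gamma\sqrt\lambda)\big)\le e^{-hn_0\delta}.
\]
Finally, write $k-1=qn_0+r$ with $0\le r<n_0$, and expand $r$ in base two. By \eqref{eq:submult} and \eqref{eq:blocks},
\[
[\Pi_{k-1}(1)]\le e^{-hqn_0\delta}\prod_{j\ge1}\big(1+\tfrac1{10}2^{-j/2}\big)\le e^{-hk\delta}e^{n_0\ell}e^{1/4},
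\]
where we used $h\le L_F$. Since $n_0\ell\le1/400$ and $|\nabla\Phi|_\op\le1+\gamma\le21/20$, we obtain \eqref{eq:jacobian}.
\end{proof}

\section{Proof of Proposition \ref{prop:average}}\label{sec:key}

Fix $x\in\R^d$ and $n\ge1$ with $n\lambda\le1$, and let $\mu_k$ be the law of $X_k^x$. For a Euclidean space $V$, we work in the Hilbert space of sequences $f=(f_0,\dots,f_n)$ of maps $\R^d\to V$, with norm
\[
\|f\|^2=\sum_{k=0}^n\int|f_k|^2\,d\mu_k .
\]
We also write $\|\cdot\|$ for the norms of operators between such spaces, and we put $\|f\|_\infty=\sup_{k,y}|f_k(y)|$. We call $f$ \emph{regular} if each $f_k$ is smooth and bounded together with all its derivatives. Regular sequences are dense, and all the operations below preserve regularity.

Let $Z$ be a standard Gaussian vector. With the convention $f_{n+1}=0$, define
\begin{align*}
(\QQ f)_k(y)&=\E\big[f_{k+1}(\Phi(y)+\sigma Z)\big],\\
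(\Gamma f)_k(y)&=\E\big[f_{k+1}(\Phi(y)+\sigma Z)\otimes Z\big],\\
(\Gamma_2f)_k(y)&=\E\big[f_{k+1}(\Phi(y)+\sigma Z)\otimes(Z\otimes Z-I)\big].
\end{align*}
Bessel's inequality for Hermite polynomials, together with $\mu_kQ=\mu_{k+1}$, gives
\begin{equation}\label{eq:bessel}
\|\QQ f\|^2+\|\Gamma f\|^2\le\|f\|^2,\qquad\|\Gamma_2f\|^2\le2\|f\|^2 .
\end{equation}
These operators act on each coordinate of $f$ separately. Thus the norm of an operator built from them does not depend on $V$, and they commute with constant linear maps acting on $V$. For regular $f$, Gaussian integration by parts and the chain rule give
\begin{equation}\label{eq:rules}
\Gamma f=\sigma\QQ\nabla f,\quad\ \Gamma_2f=\sigma\Gamma\nabla f,\quad\ \sigma\nabla\QQ f=(\Gamma f)\nabla\Phi,\quad\ \sigma\nabla\Gamma f=(\Gamma_2f)\nabla\Phi .
\end{equation}
Here $\nabla\Phi$ acts on the last index, and $|\nabla\Phi|_\op\le1+\gamma\le2$.

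We now use Assumption \ref{as:G} to write multiplication by $\nabla G$ as a first-order operator with bounded coefficients. For a row vector $\xi$, and for a family of row vectors $w=(w_\alpha)_{\alpha\in\mathcal A}$, put
\[
\MM\xi=\frac\delta\sigma\big(\xi J_\alpha\phi_\alpha\big)_{\alpha\in\mathcal A},\qquad\KK w=\sum_\alpha w_\alpha K_\alpha .
\]
By \eqref{eq:amplitude} and \eqref{eq:params}, $|\MM\xi|\le\gamma|\xi|$ at every point, and $|\KK w|\le|w|$. Note that $\KK$ is constant. If $\xi$ is a regular sequence of row vector fields, write $\MM\nabla\xi=(\MM\partial_1\xi,\dots,\MM\partial_d\xi)$, so that $|\MM\nabla\xi|\le\gamma|\nabla\xi|$. The Leibniz rule gives $\delta\,\xi\nabla G=\sigma\KK(\nabla(\MM\xi)-\MM\nabla\xi)$, and hence
\begin{equation}\label{eq:leibniz}
\delta\,\QQ(\xi\nabla G)=\KK\Gamma\MM\xi-\KK\QQ\MM(\sigma\nabla\xi).
\end{equation}
For scalar $f$, \eqref{eq:rules} gives $\Gamma\QQ f=\QQ\Gamma f+\delta\QQ((\Gamma f)\nabla b)$. Applying \eqref{eq:leibniz} to $\xi=\Gamma f$, we obtain the commutation formula
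\begin{equation}\label{eq:commutator}
\Gamma\QQ-\QQ\Gamma=\KK\Gamma\MM\Gamma+\NN_1\Gamma+\NN_2\Gamma_2,\qquad\|\NN_1\|\le\ell,\quad\|\NN_2\|\le2\gamma,
\end{equation}
where $\NN_1\xi=\delta\QQ(\xi\nabla F)$ and $\NN_2\zeta=-\KK\QQ\MM(\zeta\nabla\Phi)$. In the same way, $\Gamma_2\QQ f=\Gamma((\Gamma f)\nabla\Phi)$. Writing $\Gamma^2=\Gamma\Gamma$, we deduce that
\begin{equation}\label{eq:gamma2}
\|\Gamma_2\QQ f\|\le\|\Gamma^2f\|+\gamma\|\Gamma f\| .
\end{equation}
All operators in \eqref{eq:commutator} and \eqref{eq:gamma2} are bounded, so both extend to the whole space.

Since $\QQ^{n+1}=0$, for $s\ge0$ we may define
\[
R_s=(s+I-\QQ)^{-1}=\sum_{k=0}^n(1+s)^{-k-1}\QQ^k .
\]
By \eqref{eq:bessel}, $\langle(I-\QQ)u,u\rangle\ge\frac12(\|u\|^2-\|\QQ u\|^2)\ge\frac12\|\Gamma u\|^2$. For $u=R_sf$ this gives $s\|u\|^2+\frac12\|\Gamma u\|^2\le\|f\|\|u\|$. Therefore
\begin{equation}\label{eq:resolvent}
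\|R_s\|\le s^{-1},\qquad\|\Gamma R_s\|\le s^{-1/2}\quad(s>0),\qquad\|R_0\|\le2n .
\end{equation}
The next proposition gains a second derivative, with a universal constant.

\begin{proposition}\label{prop:maxreg}
There is a universal $\varepsilon_0\in(0,1]$ such that $n\lambda\le\varepsilon_0$ implies
\[
\|R_0\Gamma\|\le C\sqrt n\qquad\text{and}\qquad\|\Gamma R_0\Gamma\|\le C .
\]
\end{proposition}

\begin{proof}
Set
\[
\Lambda=\sup_{s\ge1/n}\big(\sqrt s\,\|R_s\Gamma\|+\|\Gamma R_s\Gamma\|+\|\Gamma_2R_s\|\big),\qquad\eta=1+3\gamma\sqrt n\,\Lambda .
\]
By \eqref{eq:bessel} and \eqref{eq:resolvent}, $\Lambda$ is finite. We will show that $\Lambda\le C\eta$.

\emph{Step 1: commuting $\Gamma$ with the resolvent.} Let $E_s=\Gamma R_s-R_s\Gamma=R_s(\Gamma\QQ-\QQ\Gamma)R_s$. By \eqref{eq:commutator},
\[
E_s=\KK(R_s\Gamma)\MM(\Gamma R_s)+R_s\NN_1(\Gamma R_s)+R_s\NN_2(\Gamma_2R_s).
\]
If we apply $\Gamma$ on the left, it commutes with $\KK$ and produces the factor $\Gamma R_s\Gamma$ in the first term. Using \eqref{eq:resolvent} and $n\ell\le1$, we get for $s\ge1/n$
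\begin{equation}\label{eq:Es}
\max\big(\sqrt s\,\|E_s\|,\ \|\Gamma E_s\|\big)\le\frac{3\gamma\Lambda}{\sqrt s}+\frac\ell s\le\frac{\eta}{\sqrt{ns}} .
\end{equation}

\emph{Step 2: a quadratic estimate.} Fix $r\ge1/n$ and let $\DD=r+I-\QQ$. For $t>0$, write
\[
s=r+t,\qquad R=R_s=(t+\DD)^{-1},\qquad\psi=\DD R^2=R-tR^2 .
\]
Then $\|\psi\|\le2/s$ and $\frac{d}{dt}(tR)=\psi$. With $w=R^2f$, the inequality $\langle\DD w,w\rangle\ge0$ gives
\[
\frac d{dt}\|tRf\|^2=2t\,\langle\DD w,(t+\DD)w\rangle\ge2t\|\psi f\|^2 .
\]
The same computation applies to the adjoint of $\DD$. Since $\|tR\|\le1$, we find
\begin{equation}\label{eq:square}
\int_0^\infty t\|\psi f\|^2dt\le\tfrac12\|f\|^2,\qquad\int_0^\infty t\|\psi^*g\|^2dt\le\tfrac12\|g\|^2 .
\end{equation}
For $z>0$ we have $30\int_0^\infty t^2z^2(t+z)^{-6}dt=z^{-1}$. The operator $\DD$ is a positive multiple of the identity plus a nilpotent operator. Expanding the scalar identity around $z=r+1$ therefore gives
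\begin{equation}\label{eq:calderon}
R_r=\DD^{-1}=30\int_0^\infty t^2R^2\psi^2\,dt .
\end{equation}

\emph{Step 3: the bound on $\Gamma^2R_r$.} We apply $\Gamma^2$ to \eqref{eq:calderon} and move one factor $\psi$ to the left. Put $S=\Gamma R$, so that $\|S\|\le s^{-1/2}$. By the definition of $E_s$,
\[
\Gamma^2R^2=S^2+\Gamma E_sR,\qquad S^2R-RS^2=SE_sR+E_sRS .
\]
By \eqref{eq:Es}, the second operator has norm at most $2\eta(ns)^{-1/2}s^{-2}$. Since $\psi=R-tR^2$ and $\|tR\|\le1$, the norm of $S^2\psi-\psi S^2$ is at most three times this bound. Also, $\|\Gamma E_sR\psi\|\le2\eta(ns)^{-1/2}s^{-2}$. Hence
\[
\|\Gamma^2R^2\psi^2-\psi S^2\psi\|\le16\,\eta\,(ns)^{-1/2}s^{-3}.
\]
Using $t\le s$, then \eqref{eq:square} and $nr\ge1$, we obtain for $\|f\|,\|g\|\le1$
\[
|\langle\Gamma^2R_rf,g\rangle|\le30\int_0^\infty t\,\|\psi f\|\,\|\psi^*g\|\,dt+\frac{480\,\eta}{\sqrt n}\int_r^\infty s^{-3/2}ds\le15+960\,\eta .
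\]

\emph{Step 4: conclusion.} From \eqref{eq:resolvent} and \eqref{eq:Es},
\[
\sqrt r\,\|R_r\Gamma\|\le1+\eta,\qquad\|\Gamma R_r\Gamma\|\le\|\Gamma^2R_r\|+\eta .
\]
From $(1+r)R_r=I+\QQ R_r$ and \eqref{eq:gamma2}, $\|\Gamma_2R_r\|\le\sqrt2+\|\Gamma^2R_r\|+\gamma\sqrt n$. By Step 3, there is thus a universal $C_0$ with
\[
\Lambda\le C_0\eta=C_0(1+3\gamma\sqrt n\,\Lambda).
\]
Taking $\varepsilon_0=\min(1,(6C_0)^{-2})$ gives $\Lambda\le2C_0$. Finally, let $s=1/n$. The identity $R_0=R_s+sR_0R_s$ gives $\|R_0\Gamma\|\le3\Lambda\sqrt n$, and then $R_0=R_s+sR_sR_0$ gives $\|\Gamma R_0\Gamma\|\le4\Lambda$.
\end{proof}

\begin{proposition}\label{prop:corrector}
Let $n\lambda\le\varepsilon_0$, let $f$ be regular, and let $\xi=R_0\Gamma f$, that is,
\[
\xi_k=\sigma\sum_{l=k+1}^nQ^{l-k}\nabla f_l .
\]
Then $\|\sigma\nabla\xi\|\le C\|f\|$ and $\|\xi\|_\infty\le C\sqrt n\,\|f\|_\infty$.
\end{proposition}

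\begin{proof}
We have $\xi=\Gamma f+\QQ\xi$. By \eqref{eq:rules}, $\sigma\nabla\xi=(\Gamma_2f+\Gamma R_0\Gamma f)\nabla\Phi$, and the first bound follows from Proposition \ref{prop:maxreg}.

Proposition \ref{prop:maxreg} holds for every starting point and every horizon up to $n$. After a shift in time, it is therefore enough to prove the second bound for $\xi_0(x)$. Let $m\le n$ be a power of two, and suppose first that $f_l=0$ unless $m\le l<2m$. Then $\xi_0=Q^k\xi_k$ for $0\le k<m$. Jensen's inequality and Proposition \ref{prop:maxreg}, used with horizon $\min(2m-1,n)$, give
\[
m|\xi_0(x)|^2\le\|\xi\|^2\le Cm\|f\|^2\le Cm^2\|f\|_\infty^2 .
\]
For general $f$, split the indices $l\ge1$ into these dyadic blocks and sum the bounds $C\sqrt m\,\|f\|_\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:average}]
\emph{The first bound for $p=2$.} Apply Proposition \ref{prop:corrector} with $f_k=\phi_\alpha$ for all $k$. Since $\xi_n=0$ and $\xi_k=\sigma Q\nabla\phi_\alpha+Q\xi_{k+1}$ for $k<n$,
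\[
U_\alpha:=\sigma\sum_{k=0}^{n-1}Q\nabla\phi_\alpha(X_k)=\xi_0(x)+\sum_{k=1}^n\big(\xi_k(X_k)-Q\xi_k(X_{k-1})\big).
\]
The last sum is a martingale. The Gaussian Poincar\'e inequality, applied to each increment, gives
\[
\E_x|U_\alpha|^2\le|\xi_0(x)|^2+\|\sigma\nabla\xi\|^2\le Cn .
\]
Let $|v|=1$. By \eqref{eq:amplitude}, $\sum_{k=1}^n\E[g_kv|\F_{k-1}]=\frac\delta\sigma\sum_\alpha J_\alpha U_\alpha K_\alpha v$, and the second moment of this vector is at most
\[
\gamma^2\sum_\alpha\E_x|U_\alpha|^2\,|K_\alpha v|^2\le C\gamma^2n .
\]
As $|g_k|_\op\le\gamma$, the martingale $\sum_{k=1}^n(g_kv-\E[g_kv|\F_{k-1}])$ has second moment at most $\gamma^2n$. This proves the first bound in \eqref{eq:average} for $p=2$.

\emph{The first bound for general $p$.} Let $\Sigma=\sum_{k=1}^ng_kv$ and $d_k=\E[\Sigma|\F_k]-\E[\Sigma|\F_{k-1}]$. By the case $p=2$ and the Markov property,
\[
\E\Big[\Big|\sum_{l=k+1}^ng_lv\Big|^2\,\Big|\,\F_k\Big]\le C\gamma^2n\qquad(0\le k\le n).
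\]
It follows that $|\E_x\Sigma|$ and $|d_k|$ are at most $C\gamma\sqrt n$, and that $\E[\sum_{l\ge k}|d_l|^2\,|\,\F_k]\le C\gamma^2n$. Ordering the indices and conditioning successively, we get for every integer $q\ge1$
\[
\E_x\Big(\sum_k|d_k|^2\Big)^q\le q!\,(C\gamma^2n)^q .
\]
Now \eqref{eq:burk} gives $\|\Sigma\|_p\le C_p\gamma\sqrt n$.

\emph{The second bound.} Let $\zeta$ be a constant unit row vector, and put
\[
\chi_k=\delta\sum_{l=k+1}^nQ^{l-k}(\zeta\nabla G).
\]
By \eqref{eq:leibniz}, $\chi=\KK R_0\Gamma\MM\zeta$. Proposition \ref{prop:corrector} shows that $\|\chi\|_\infty$ and $\|\sigma\nabla\chi\|$ are at most $C\gamma\sqrt n$. Conditioning on $\F_k$ and using \eqref{eq:leibniz} once more,
\begin{align*}
\zeta\,\E_x\sum_{k<l}g_lg_k&=\sum_{k=1}^n\E_x\big[\delta(\chi_k\nabla G)(X_k)\big]\\
&=\KK(R_0\Gamma\MM\chi)_0(x)-\KK\sum_{k=1}^n\E_x\big[\MM(\sigma\nabla\chi_k)(X_k)\big].
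\end{align*}
The first term has norm at most $C\sqrt n\,\gamma\|\chi\|_\infty$, by Proposition \ref{prop:corrector}. The second has norm at most $\sqrt n\,\gamma\|\sigma\nabla\chi\|$, by the Cauchy--Schwarz inequality. Both are bounded by $C\gamma^2n$.
\end{proof}

\section{Proofs of Theorem \ref{thm:diffusion} and Corollary \ref{cor:contraction}}\label{sec:diffusion}

\begin{proof}[Proof of Theorem \ref{thm:diffusion}]
Suppose first that $G$ is Lipschitz. Fix $t>0$, let $\delta=t/n$, and take $Z_k=\delta^{-1/2}(W_{k\delta}-W_{(k-1)\delta})$. Let $\Theta_k$ be the random map that sends the state of \eqref{eq:chain} at step $k$ to its state at step $n$. It is independent of the past up to time $k\delta$. Define
\[
\hat Y_0=Y_0,\qquad\hat Y_k=\Phi(\hat Y_{k-1})+\sigma Z_k+\Delta_k,\qquad\Delta_k=\int_{(k-1)\delta}^{k\delta}e_s\,ds .
\]
Since $\Theta_{k-1}(\hat Y_{k-1})=\Theta_k(\hat Y_k-\Delta_k)$, we have
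\[
\hat Y_n-\Theta_0(X_0)=\Theta_0(Y_0)-\Theta_0(X_0)+\sum_{k=1}^n\big(\Theta_k(\hat Y_k)-\Theta_k(\hat Y_k-\Delta_k)\big).
\]
Theorem \ref{thm:euler}, applied conditionally to each difference, gives
\[
\|\hat Y_n-\Theta_0(X_0)\|_p\le2e^{-ht}\|X_0-Y_0\|_p+2\sum_{k=1}^ne^{-h(t-k\delta)}\int_{(k-1)\delta}^{k\delta}\|e_s\|_p\,ds .
\]
As $n\to\infty$, we have $h\to h_0$. Moreover $\hat Y_n\to Y_t$ and $\Theta_0(X_0)\to X_t$ almost surely, because $b$ is Lipschitz and the forcing paths are continuous. Fatou's lemma gives \eqref{eq:stability}.

In general, let $G^r$ be the convolution of $G$ with $\mathcal N(0,r^2I)$. It is Lipschitz, has amplitude at most $B$, and converges to $G$ boundedly and almost everywhere as $r\to0$. For $s>0$, the laws of $X_s$ and $Y_s$ are absolutely continuous, by Girsanov's theorem applied up to the exit times from large balls. Hence
\[
\int_0^t\big(\|(G-G^r)(X_s)\|_p+\|(G-G^r)(Y_s)\|_p\big)\,ds\longrightarrow0 .
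\]
Let $X^r$ solve \eqref{eq:sde} with drift $F+G^r$ and initial value $X_0$. The processes $X$ and $Y$ solve the same equation with the bounded perturbations $(G-G^r)(X_s)$ and $e_s+(G-G^r)(Y_s)$. The Lipschitz case, applied to the pair $(X^r,X)$, gives $\|X^r_t-X_t\|_p\to0$. Applying it to $(X^r,Y)$ and letting $r\to0$ gives \eqref{eq:stability}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:contraction}]
In both cases $\Xi\le c^2/(16C_*^2L_F)$. Since $c\le L_F$, the rates $h_0$ and $h$ are at least $c/2$. The Wasserstein bounds follow by starting the synchronous coupling from an optimal coupling of $\mu$ and $\nu$.

The drift has linear growth, so $P_t$ and $Q^k$ preserve the complete metric space of laws with a finite $p$-th moment. For large $t$ or $k$ they are strict contractions of this space, and the fixed point is invariant by the semigroup property. It attracts every Dirac mass, so it is the only invariant probability measure.
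\end{proof}

\section{Proofs of Theorem \ref{thm:particles}, Corollary \ref{cor:chaos} and Proposition \ref{prop:sharp}}\label{sec:particles}

Let $\iota_j:\R^d\to\R^{dN}$ be the inclusion of the $j$-th particle, so that $\iota_j\iota_j^\top$ is the corresponding orthogonal projection.

\begin{proof}[Proof of Theorem \ref{thm:particles}]
In each case $G$ is bounded, and we exhibit a representation \eqref{eq:amplitude}.

(i) Take $\phi_j(\bx)=\varphi_j(x_j)$ and $K_j=\iota_j\iota_j^\top$, and let $J_j$ be the $j$-th block column of $J$. Then $\sum_jJ_jJ_j^\top=JJ^\top$ and $\sum_jK_j^\top K_j=I$.

(ii) Let $B=|D|_\op$. By the Perron--Frobenius theorem for $D^\top D$, there are vectors $u,v$ with positive entries such that $Dv=Bu$ and $D^\top u=Bv$. For $\alpha=(i,j)$, set
\[
\phi_\alpha(\bx)=\frac{G_i(\bx)-G_i(\bx-\iota_jx_j)}{D_{ij}},\qquad
J_\alpha=\sqrt{\frac{BD_{ij}v_j}{u_i}}\;\iota_i,\qquad
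K_\alpha=\sqrt{\frac{D_{ij}u_i}{Bv_j}}\;\iota_j\iota_j^\top .
\]
Then $|\phi_\alpha|\le1$. Since $G_i(\bx-\iota_jx_j)$ does not depend on $x_j$, we have $J_\alpha(\nabla\phi_\alpha)K_\alpha=\iota_i(\nabla G_i)\iota_j\iota_j^\top$, and these blocks sum to $\nabla G$. The choice of $u$ and $v$ gives $\sum J_\alpha J_\alpha^\top=B^2I$ and $\sum K_\alpha^\top K_\alpha=I$.

(iii) Take $\phi_\alpha(\bx)=\varphi_\alpha(\langle u_\alpha,\bx\rangle)$, $J_\alpha=|U|_\op v_\alpha$ and $K_\alpha=u_\alpha u_\alpha^\top/|U|_\op$.

(iv) A field of amplitude $0$ has zero gradient, so we may assume $B_1,B_2>0$. Join the two representations, after multiplying the matrices $K_\alpha$ of the $i$-th one by $(B_i/(B_1+B_2))^{1/2}$ and dividing its matrices $J_\alpha$ by the same number.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:chaos}]
Let $\beta=\sup|H|$, which we may assume positive. The interaction in \eqref{eq:mf} satisfies Theorem \ref{thm:particles}(ii) with $D_{ij}=2\beta(\mathbf 1_{i=j}+1/N)$, and $|D|_\op=4\beta$. The process $(\bar X^1,\dots,\bar X^N)$ solves \eqref{eq:mf} with the perturbation
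\[
e^i_t=\frac1N\sum_{j=1}^N\Big(\int H(\bar X^i_t,y)\,\mathrm{Law}(\bar X^i_t)(dy)-H(\bar X^i_t,\bar X^j_t)\Big).
\]
Given $\bar X^i_t$, the terms with $j\ne i$ are independent and centred, and the remaining term is constant. So the $N$ terms are orthogonal in $L^2$, and each is bounded by $2\beta$. Summing over $i$, we get
\begin{equation}\label{eq:consistency}
\|e_t\|_2\le2\beta .
\end{equation}
As $h_0\ge c/2$, \eqref{eq:stability} gives $(\sum_i\E|X^i_t-\bar X^i_t|^2)^{1/2}\le8\beta/c$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
(i) The function $m\mapsto\frac Bc\,\E\sign(m+\sqrt{T/c}\,Z)$ is continuous, odd and bounded, with slope $\sqrt{2B^2/(\pi cT)}>1$ at the origin. It therefore has a fixed point $m>0$. The laws $\mu_\pm=\mathcal N(\pm m,T/c)$ are then stationary for \eqref{eq:mkv} with $H(x,y)=B\sign(y)$. Both \eqref{eq:stability} and \eqref{eq:consistency} hold at every temperature. Thus, for fixed $t$, the distances $\W_2(\mu_\pm^{\otimes N}P_t,\mu_\pm^{\otimes N})$ are bounded in $N$. Since $\W_2(\mu_+^{\otimes N},\mu_-^{\otimes N})=2m\sqrt N$, the triangle inequality gives the claim.

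(ii) Take $G(x)=(L_G/\omega)\sin(\omega x)$, which has amplitude at most $L_G/\omega$. For real $u$ we have $|\E[e^{iuX_k}|\F_{k-1}]|=e^{-u^2\delta T}$. So, uniformly in $X_{k-1}$ as $\omega\to\infty$,
\[
\E\big[\Phi'(X_k)^2\,\big|\,\F_{k-1}\big]\longrightarrow(1-c\delta)^2+\tfrac12\delta^2L_G^2>1 .
\]
Fix a large $\omega$ and a point $x$ with $\Phi'(x)\ne0$. Then $\|\partial_xX_k^x\|_2$ grows exponentially in $k$, and it is the limit of $\|X^x_k-X^y_k\|_2/|x-y|$ as $y\to x$.
\end{proof}

\section{Proof of Corollary \ref{cor:functional}}\label{sec:functional}

It is enough to treat $S=Q^k$ with a smooth drift. Indeed, \eqref{eq:poincare} and \eqref{eq:harnack} below are preserved under weak convergence of the transition laws. We may therefore remove the smoothing, let $\delta\to0$ and then $r\to0$ as in Section \ref{sec:diffusion}, and finally let $t\to\infty$ to reach the invariant measure.

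For the Poincar\'e inequality we follow the argument of \cite[Section 6]{LMM}. By \eqref{eq:jacobian} and the Cauchy--Schwarz inequality, $|\nabla Q^jf|^2\le4e^{-cj\delta}Q^j|\nabla f|^2$. The Gaussian Poincar\'e inequality then gives
\begin{align*}
Q^kf^2-(Q^kf)^2&=\sum_{j=0}^{k-1}Q^{k-j-1}\big(Q(Q^jf)^2-(Q^{j+1}f)^2\big)\\
&\le2\delta T\sum_{j=0}^{k-1}Q^{k-j}|\nabla Q^jf|^2\le\frac{8\delta T}{1-e^{-c\delta}}\,Q^k|\nabla f|^2 .
\end{align*}
Since $c\delta\le1$, we have $1-e^{-c\delta}\ge c\delta/2$, and \eqref{eq:poincare} follows.

For the entropy bound we use a discrete form of the interpolation in \cite{RW}; see also \cite{AC}. Let $\log f$ be bounded and continuous. Given $x$ and $y$, choose points $y=x_0,\dots,x_k=x$ on a segment, with $|x_j-x_{j-1}|$ proportional to $e^{cj\delta}$, and put $I_j=Q^j(\log Q^{k-j}f)(x_j)$. The Donsker--Varadhan formula for two Gaussian laws gives
\[
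Q\log g(u)\le\log Qg(v)+\frac{|\Phi(u)-\Phi(v)|^2}{4\delta T}.
\]
Apply this with $g=Q^{k-j}f$, $u=X_{j-1}^{x_j}$ and $v=X_{j-1}^{x_{j-1}}$, and take expectations. By Theorem \ref{thm:euler},
\[
I_j-I_{j-1}\le\frac{\E|X_j^{x_j}-X_j^{x_{j-1}}|^2}{4\delta T}\le\frac{e^{-cj\delta}|x_j-x_{j-1}|^2}{\delta T}.
\]
Summing over $j$ and using $\delta\sum_{j=1}^ke^{cj\delta}\ge(e^{ct}-1)/c$, we obtain
\begin{equation}\label{eq:harnack}
S\log f(x)\le\log Sf(y)+\frac{c\,|x-y|^2}{T(e^{ct}-1)} .
\end{equation}
Now integrate \eqref{eq:harnack} against an optimal coupling of $\mu$ and $\nu$. By Jensen's inequality, $\mu S(\log f)-\log\nu S(f)$ is at most the right-hand side of \eqref{eq:entropy}. The supremum of this expression over $f$ is $\mathcal H(\mu S|\nu S)$. \qed

\end{document}
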